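# The Speed of Fair Artificial Currency Incentives on Two Resources: Resonance vs. Phase Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial currencies can steer selfish users of congested resources to a system optimum. When users have different weights, the prices can be designed for equity or for equality. Both designs aim at the same aggregate load, and this paper asks whether they reach it at the same speed. We work in the two-resource continuum model of Pedroso, Agazzi, Heemels and Salazar, with bounded endowments and a specified equilibrium selection. First, suppose that the optimal split is irrational and that a fixed positive fraction of the users share one endowment. Then no weight-independent prices, such as those designed for equity, reduce the load error to $o(1/t)$, even if they are tuned to the time $t$. Under random participation, we determine the best exponent from the Diophantine type of the split. Second, the unrounded prices designed for equality achieve error $O(t^{-2})$ for every split, provided that endowments are independent of the weights and the weight density is smooth over the range where prices vary. This exponent is sharp. Finally, staggering the endowments makes both designs converge exponentially.

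## I. Introduction

Roads, charging stations and computing facilities are used inefficiently when each user minimizes their own delay. An artificial currency (AC) can correct this without favoring the wealthy: users earn it on an unattractive resource and spend it on an attractive one, and so they take turns [2]–[4]. When users contribute different weights to congestion, there is more than one fair way to take turns. Pedroso, Agazzi, Heemels and Salazar [1] distinguish *equity*, which equalizes average latency, from *equality*, which equalizes latency per unit weight. Their prices for equity are the same for everyone, whereas their prices for equality depend on the weight.

In [1], this choice determines who bears the latency, and the two designs are reported to have nearly the same aggregate transient. An operator who launches a scheme must live through that transient, and the obvious way to launch is to give everyone the same endowment. Does the choice between equity and equality then affect how fast the system becomes efficient?

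The existing guarantees do not address this question. In [3], prices are assumed commensurate, so that AC levels form a finite Markov chain. In [1], prices are rounded to rationals, and convergence to a neighborhood of the optimum is shown for suitable endowments. The later design in [5] also uses integer tolls. A finite chain mixes exponentially fast, but the chain grows as the rounding is refined. Such results therefore give no rate of approach to the optimum itself.

Our starting point is that a user's AC level, modulo the difference of the two prices, does not depend on their decisions. This *phase* rotates by a fixed angle at each participation. Under equity, all users rotate by the same angle, and only absences can desynchronize them. Under equality, the angle depends on the weight, and the phases disperse.

Both effects have precedents elsewhere. Su [6] and Berkes and Borda [7] found sharp discrepancy bounds for random walks generated by an irrational rotation, and we use their upper bound. Their lower bounds allow the test set to change with time, whereas we need one for a single observable, uniformly over prices. Damping by heterogeneity, at a rate set by the regularity of a density, was described for thermostatic loads by Métivier, Luchnikov and Chertkov [8]. To our knowledge, neither effect has been established for AC schemes.

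*Statement of Contributions:* The contributions of this paper are threefold. First, for irrational splits, random participation and endowments with an atom, we find the optimal convergence exponent over all weight-independent prices. It never exceeds one. Second, for smooth weight densities and weight-independent endowments, we show that the equality design achieves exponent two, and we give an explicit constant that certifies sharpness. Third, we give endowments under which both designs converge exponentially. All results concern two resources, a continuum of users and bounded endowments.

*Organization:* Section II states the model and the problem. Section III presents the convergence rates, and Section IV applies them to the example of [1]. Section V concludes. Proofs are in the Appendix.

*Notation:* We write $\{x\}$ for the fractional part of $x$, $\|x\|$ for its distance to $\mathbb Z$, and $x^+=\max(x,0)$. We set $e(x)=e^{2\pi ix}$ and $B_2(x)=x^2-x+1/6$. The total variation of $F$, over one period if $F$ is periodic, is $V(F)$, and $\hat F(k)=\int_0^1F(\theta)e(-k\theta)\,d\theta$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

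## II. Problem Statement

We use the model of [1], in which a continuum of players is described by the random variables of a generic player. A player has a weight $W>0$ with finite mean and an initial AC level $K_0\ge0$. The participation indicators $P_t$ are i.i.d. Bernoulli with mean $P\in(0,1]$. The urgencies $U_t\geq0$ are i.i.d. with a continuous distribution function, and their mean is normalized to one. These two sequences are independent of each other and of $(W,K_0)$. We set
$$\beta:=\mathbb P(U_t\ge1)>0,\qquad \nu_t:=\sum\nolimits_{s<t}P_s .$$

Weighted averages are denoted by $\mathbb E_W[Z]:=\mathbb E[WZ]/\mathbb E[W]$, and the corresponding probability by $\mathbb P_W$. Let $a_t\in\{0,1\}$ indicate the use of resource 1 at time $t$. Its load is $w_t:=\mathbb E_W[a_t]$. The latencies are $l_1(w_t)$ and $l_2(P-w_t)$, where $l_1,l_2$ are continuous and strictly increasing. The system optimum (SO) is a load $w^\star\in(0,P)$ whose latencies satisfy $l_1^\star<l_2^\star$. We call $\alpha:=w^\star/P$ the *optimal split*.

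### A. Artificial Currency Mechanism

Resource $j$ costs $p_j(W)$, where $p_1\ge0\ge p_2$ and $p_1>p_2$. The AC level $K_t$ must remain nonnegative. Define a player's *share* and *normalized level* by
$$q:=\frac{-p_2}{p_1-p_2}\in[0,1],\qquad X_t:=\frac{K_t}{p_1-p_2}.$$
Throughout, $X_0$ is bounded. The levels satisfy
$$X_{t+1}=X_t+qP_t-a_t,\qquad\text{so}\qquad X_t\equiv X_0+\nu_tq \pmod 1. \tag{1}$$
A pricing policy is *balanced* if $\mathbb E_W[q]=\alpha$.

### B. Players' Decision Model

Let $T\in\mathbb N$ be the planning horizon and $\tau:=PT$. As in [1], [3], a participant picks an affordable resource $j$ and a planned mixture $\bar{\mathbf y}$ of the resources. The objective is to minimize $U_tl_j+\tau\bar{\mathbf y}^\top\mathbf l$ subject to $K_t-p_j-\tau\bar{\mathbf y}^\top\mathbf p\ge0$.

Suppose that $l_1<l_2$. The planned use of resource 1 is then $\tau\bar y_1=\min\{\tau,X_t+(\tau+1)q-a_t\}$. Using resource 1 today reduces this amount by $\min\{1,((\tau+1)(1-q)-X_t)^+\}$. Comparing the reduction with $U_t$ shows that, up to ties of probability zero, resource 1 is chosen exactly when
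$$X_t+q-1\ge r(q,U_t),\qquad r(q,u):=\big(\tau(1-q)-u\big)^+\mathbf 1_{\{u<1\}}. \tag{2}$$
Participants satisfying (2) are called *applicants*.

### C. Efficiency

Let $\bar w>w^\star$ be the load at which the two latencies coincide, with $\bar w=\infty$ if there is none. Set $\eta:=\bar w-w^\star$.

If the applicants weigh less than $\bar w$, they all use resource 1. This is the Nash equilibrium with $l_1<l_2$ to which [1] and [3] restrict their convergence analysis, and we select it whenever it exists.

Otherwise, the instance is *saturated*. A set of applicants of weight $\bar w$ uses resource 1, and the remaining applicants are refused and use resource 2. This is also an equilibrium, because the latencies are equal. We allow any rationing rule that does not anticipate future participations or urgencies.

Efficiency is measured by the *load error* $\varepsilon_t:=w_t-w^\star$. If the societal cost is smooth and has a nondegenerate minimum at $w^\star$, the excess cost near the SO is of order $\varepsilon_t^2$.

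### D. Fairness: Equity and Equality

Let $L_t$ be a player's average latency over their participations up to time $t$. Inequity and inequality are the standard deviations of $L_t$ and $L_t/W$, respectively. Without rounding, both designs of [1] have the form
$$\mathbf p=\frac{[\,1-q\quad -q\,]^\top}{g(q)},\qquad g(q):=\frac1S\max\Big\{q,\frac{\alpha(1-q)}{1-\alpha}\Big\},$$
where $S>0$ is a scale. The *equity prices* take $q\equiv\alpha$. The *equality prices*, for $W$ bounded and bounded away from zero, take
$$q(W)=\min\Big\{1,\Big(\frac{l_2^\star-\kappa W}{l_2^\star-l_1^\star}\Big)^+\Big\}, \tag{3}$$
with $\kappa>0$ chosen so that the policy is balanced [1, Lemma 1].

### E. Convergence Rate Problem

**Problem 1.** Determine how fast $\varepsilon_t$ vanishes under each design, and whether other weight-independent prices can improve on the equity prices.

## III. Convergence of the Pricing Policies

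### A. Well-posedness

We first check that the unrounded designs reach the SO and deliver the intended latencies.

**Theorem 1.** *Consider a balanced policy. If $P<1$, then $\varepsilon_t=O(t^{-1/2})$. For any $P$, if $\varepsilon_t\to0$, then $L_t\to ql_1^\star+(1-q)l_2^\star$ almost surely.*

*Proof.* See Appendix B.

### B. Design for Equity

Fix $M>0$ and $\rho\in(0,1]$. Let $\mathcal S$ be the class of all schemes with weight-independent prices, any rationing rule, and an initial level $X_0\le M$ that has an atom of $\mathbb P_W$-mass at least $\rho$. A common endowment corresponds to $\rho=1$. The prices need not be balanced, so every rounding is allowed. The best accuracy that can be maintained from time $t$ onward is
$$\mathcal E_t:=\inf_{\mathcal S}\ \sup_{s\ge t}|\varepsilon_s| .$$
The scheme in this infimum may depend on $t$.

**Theorem 2.** *Let $\alpha$ be irrational.*

*(i) If $P<1$ and $\gamma\ge1$, then*
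$$\mathcal E_t=O\big(t^{-\frac12-\frac1{2\gamma}}\big)\iff \inf_{k\ge1}k^\gamma\|k\alpha\|>0. \tag{4}$$
*When the condition on the right holds, the equity prices attain this rate from every bounded initial level.*

*(ii) If $P<1$, then $\limsup_t t\,\mathcal E_t>0$. If, moreover, $\alpha$ is badly approximable, i.e., $\inf_k k\|k\alpha\|>0$, then $\mathcal E_t\asymp1/t$.*

*(iii) If $P=1$, no scheme in $\mathcal S$ satisfies $\varepsilon_t\to0$.*

*Proof.* See Appendix C.

**Remark 1.** For almost every $\alpha$, the condition in (4) holds for all $\gamma>1$, so the optimal exponent is one. For Liouville numbers it fails for all $\gamma$, so the exponent $1/2$ in Theorem 1 cannot be improved.

**Remark 2.** For $P<1$, rational prices yield exponential convergence to their own limit, as in [3]. This is why rational splits are excluded. When $\alpha$ is irrational, Theorem 2 shows that no compromise between rounding error and mixing speed improves the exponent of the unrounded prices.

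### C. Design for Equality

Suppose that $W$ has a density $f_W$, and let $w(q):=(l_2^\star-q(l_2^\star-l_1^\star))/\kappa$. Under $\mathbb P_W$, the share (3) may have atoms at $0$ and $1$. Between them it has the density
$$f(q)=w(q)\,f_W(w(q))\,|w'(q)|\,/\,\mathbb E[W].$$
Thus $f$ inherits the regularity of $f_W$ on $[w(1),w(0)]$.

**Theorem 3.** *Consider the equality prices, with any $\alpha\in(0,1)$. Let $K_0$ be bounded and independent of $W$, for instance constant.*

*(i) If $f$ has bounded variation, then $\varepsilon_t=O(t^{-3/2})$ for $P<1$, and $\varepsilon_t=O(t^{-1})$ for $P=1$.*

*(ii) If $f$ is absolutely continuous on $[0,1]$ and $f'$ has bounded variation, then $\varepsilon_t=O(t^{-2})$ for every $P\in(0,1]$.*

*(iii) Under the hypotheses of (ii), $\liminf_t\, t\sum_{s\ge t}\varepsilon_s\ge\Gamma$, where*
$$\Gamma:=\frac1{2P}\,\mathbb E\Big[f(1)B_2\big(K_0g(1)\big)-f(0)B_2\big(\{K_0g(0)\}\big)\Big].$$
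*If no instance is saturated, then $t\sum_{s\ge t}\varepsilon_s\to\Gamma$. In particular, $\varepsilon_t$ is not $o(t^{-2})$ whenever $\Gamma>0$.*

*Proof.* See Appendix D.

**Remark 3.** These rates do not involve the arithmetic of $\alpha$, and $\Gamma$ depends on neither the urgency distribution nor the horizon. The contrast is strongest for $P=1$. With an irrational split, a common endowment and $f$ of bounded variation, the equality prices reach the SO and the equity prices do not.

### D. Design of the Endowments

For irrational $\alpha$, Theorem 2 shows that identical prices, identical endowments and error $o(1/t)$ are incompatible. Theorem 3 gives up the first property. One can instead give up the second, and endowments need only differ by less than one price gap.

**Theorem 4.** *Consider a balanced policy and any $P\in(0,1]$. Given $W$, let $K_0$ be uniform on $[0,p_1(W)-p_2(W))$. Then no instance is saturated and*
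$$0\le w^\star-w_t\le\big(1-(P\beta)^T\big)^{\lfloor t/T\rfloor}.$$

*Proof.* See Appendix E.

## IV. Illustrative Example

We evaluate the theorems on the instance of [1, Section IV]. It has $P=0.95$, latencies $l_1(w)=1+0.15(2w)^4$ and $l_2(v)=2+0.3(3v/2)^4$, and societal cost $wl_1(w)+vl_2(v)$. The weights are normal with mean $1$ and standard deviation $0.15$, truncated to $[1/2,3/2]$. We give every player the endowment $K_0=5S$.

With $v=P-w^\star$, the optimality condition reads
$$3\big(128\,(w^\star)^4-(3v)^4\big)=32 .$$
Since $128\equiv2 \pmod 3$, the 3-adic valuation of $128x^4-y^4$ is a multiple of four for all rational $(x,y)\ne(0,0)$. The equation therefore has no rational solution, and $\alpha\approx0.589$ is an algebraic irrational. Roth's theorem [12] then gives $\inf_kk^\gamma\|k\alpha\|>0$ for all $\gamma>1$.

For equality, the values reported in [1] give $[w(1),w(0)]\approx[0.81,1.34]$, where $f_W$ is smooth. They also give $f(1)\approx0.51$, $f(0)\approx0.15$ and $\Gamma\approx5.4$. We obtain the following rates.

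| Design | Load error | Excess societal cost |
|---|---|---|
| Equity, common endowment | $O(t^{-a})$ for all $a<1$, not $o(t^{-1})$ | not $o(t^{-2})$ |
| Equality, common endowment | $O(t^{-2})$, not $o(t^{-2})$ | $O(t^{-4})$ |
| Either, staggered endowments | exponentially small | exponentially small |

The simulation in [1] draws $K_0$ uniformly from $[5S,10S]$. This law has no atom, so our lower bound for equity does not apply to it. Under the equity prices, that interval spans $5\alpha\approx2.95$ price gaps, so the initial phases there are already close to uniform.

## V. Conclusions

The choice between equity and equality affects aggregate efficiency, although both designs target the same load. With an irrational split and a common endowment, weight-independent prices cannot achieve error $o(1/t)$, while the equality prices achieve $O(t^{-2})$ for smooth weight densities. Staggered endowments make both designs converge exponentially.

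These rates are asymptotic and concern a continuum of players. In a finite population, sampling fluctuations will eventually mask them. Quantifying that crossover, and treating three or more resources, where (1) need not leave a decision-independent phase, remain open.

## Appendix: Proofs of Section III

### A. Solution of the AC Dynamics

Let $\psi(\theta):=\{\theta\}-1/2$ and $\pi_t(n):=\mathbb P(\nu_t=n)$. For $P<1$, unimodality gives $\sum_n|\pi_t(n)-\pi_t(n-1)|=2\max_n\pi_t(n)=O(t^{-1/2})$. Hence, for every bounded sequence $z$,
$$\big|\mathbb E[z_{\nu_t}-z_{\nu_t+1}]\big|\le Ct^{-1/2}\sup\nolimits_n|z_n|. \tag{5}$$

Let $u_0,u_1,\dots$ be a player's urgencies at successive participations. They are i.i.d. and independent of $(P_t)$. The next lemma separates their effect from that of the phase. It is an analogue, for random thresholds, of the tiling property of sigma–delta quantizers [9].

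**Lemma 1.** *Let $r_n=r(q,u_n)$, and consider*
$$x_{n+1}=x_n+q-\mathbf 1_{\{x_n+q-1\ge r_n\}},\qquad y_{n+1}=\operatorname{median}(y_n+q-1,\ r_n,\ y_n+q).$$
*If $y_0\le x_0<y_0+1$, then $x_n=y_n+\{x_0+nq-y_n\}$ for all $n$.*

*Proof.* Since $x_n\equiv x_0+nq \pmod 1$, it suffices to show by induction that $y_n\le x_n<y_n+1$. If the indicator equals one, then
$$y_{n+1}\le\max(r_n,y_n+q-1)\le x_{n+1}<y_n+q\le y_{n+1}+1 .$$
Otherwise, $y_{n+1}\le y_n+q\le x_{n+1}<\min(r_n,y_n+q)+1\le y_{n+1}+1$. ∎

For $y_n\ge0$ we have
$$0\le y_{n+1}\le\max\{y_n-(1-q),\ \tau(1-q)\}, \tag{6}$$
and $y_{n+1}=(y_n-(1-q))^+$ if $u_n\ge1$. Thus $I_q:=[0,\tau(1-q)]$ is invariant. Call $T$ consecutive participations with urgency at least one a *reset*. Since $\tau\le T$, a reset maps all of $I_q$ to $0$.

Extend $(u_n)$ to negative indices by independent copies. Define $Y_n=Y_n(q)$ by starting the $y$-recursion from $0$ at the end of the last reset completed before step $n$. This gives a stationary solution in $I_q$, with $\mathbb P(Y_0=0)\ge\beta^T$. Define the *reference level*
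$$X_t^*:=Y_{\nu_t}+\{X_0+\nu_tq-Y_{\nu_t}\}\in[0,T+1].$$
By Lemma 1, it follows (1) and (2) without refusals. Denote its decisions by $a_t^*$. The difference $D_t:=X_t-X_t^*$ is an integer, and $D_t-D_{t+1}=a_t-a_t^*$.

Set $\mu_n:=\mathbb E_W[\psi(X_0+nq-Y_0)]$. By (1) and stationarity,
$$\varepsilon_t^*:=\mathbb E_W[a_t^*]-P\,\mathbb E_W[q]=\mathbb E[\mu_{\nu_t}-\mu_{\nu_{t+1}}]=P\,\mathbb E[\mu_{\nu_t}-\mu_{\nu_t+1}]. \tag{7}$$

**Lemma 2.** *Suppose that $X_0\le M$ and that nobody is refused from time $t_0$ onward. Then $X_t\le\max\{M+t_0,T+1\}$ for all $t$. Moreover, for $t\ge t_0$, we have $D_t=0$ whenever*
$$P(1-q)(t-t_0)\ge4(M+t_0),$$
*except on an event of probability at most $Ce^{-c(t-t_0)}$. This event depends only on participations and urgencies, and $c,C$ depend only on $P,T,\beta$.*

*Proof.* By (1), $X_t\le M+t_0$ for $t\le t_0$. Afterwards, by (2), a level can only increase to a value below $T+1$.

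Apply Lemma 1 from time $t_0$, starting with $y=X_{t_0}$. Except with the stated probability, the first half of $[t_0,t)$ contains at least $P(t-t_0)/4$ participations, and the second half contains a reset. By (6), $y$ enters $I_q$ during the first half. After the reset it coincides with $Y$, and so the two levels coincide. ∎

**Lemma 3.** *If the policy is balanced and $\varepsilon^*_t\to0$, only finitely many instances are saturated.*

*Proof.* We claim that $D_{t+1}^+-D_t^+\le a_t^*-a_t$. If $D_t\ge1$, this holds with equality. If $D_t\le0$, it holds because (2) is monotone in the level, so that $a_t\le a_t^*$.

At a saturated instance, $\mathbb E_W[D_t^+]$ therefore changes by at most $\varepsilon_t^*-\eta$, which is below $-\eta/2$ for large $t$. At an unsaturated instance, $D_t\ge0$ implies $a_t\ge a_t^*$, so $D_t^+$ does not increase. Since $\mathbb E_W[D_t^+]$ is finite and nonnegative, the result follows. ∎

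### B. Proof of Theorem 1

Let $P<1$. By (5), (7) and Lemma 3, no instance is saturated from some time $t_0$ onward. Let $z_n$ be the weighted mean level after $n$ further participations. This sequence is bounded by Lemma 2. Rationing is non-anticipating, so (1) gives $\varepsilon_{t_0+s}=P\,\mathbb E[z_{\nu_s}-z_{\nu_s+1}]$. The rate follows from (5).

Now let $P$ be arbitrary and $\varepsilon_t\to0$. Saturation eventually stops, so levels are bounded. By (1), the fraction of a player's participations spent on resource 1 tends to $q$ almost surely. The latencies tend to $l_1^\star$ and $l_2^\star$, which gives the limit of $L_t$. ∎

### C. Proof of Theorem 2

We use standard facts on equidistribution [10] and continued fractions [11]. Write $\lambda(x):=1-P+Pe(x)$, so that
$$\mathbb E[e(\nu_tx)]=\lambda(x)^t,\qquad |\lambda(x)|^2=1-4P(1-P)\sin^2\pi x.$$

**Upper bound.** Let $P<1$, $q=\alpha$ and $\|k\alpha\|\ge ck^{-\gamma}$. Let $R_t$ be the Kolmogorov distance between the law of $\{\nu_t\alpha\}$ and the uniform law. The bound $R_t=O(t^{-1/(2\gamma)})$ is known [7, Section 1], and we recall the argument.

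The Erdős–Turán inequality and $|\lambda(x)|^t\le C/(t\|x\|^2)$ give
$$R_t\le \frac CH+\frac Ct\sum_{k\le H}\frac1{k\|k\alpha\|^2}.$$
For $K\le k<2K$, the points $k\alpha$ modulo one are at distance at least $cK^{-\gamma}$ from each other and from $0$. This block contributes $O(K^{2\gamma-1})$ to the sum. Summing over dyadic $K$ and taking $H=\lceil t^{1/(2\gamma)}\rceil$ gives the bound.

Split $t=t'+t''$ with $t'=\lfloor t/2\rfloor$, and set $z_n:=\mathbb E[\mu_{n+\nu_{t''}}]$. Since $V(\psi)=2$, we have $|z_n|\le2R_{t''}$. By (7) and (5),
$$\varepsilon_t^*=P\,\mathbb E[z_{\nu_{t'}}-z_{\nu_{t'}+1}]=O\big(t^{-\frac12-\frac1{2\gamma}}\big).$$
By Lemmas 3 and 2, $\varepsilon_t-\varepsilon_t^*$ is exponentially small. This proves the upper bound in (i).

**Isolating one frequency.** Call $b\in\mathbb N$ *admissible* for $q$ if $|q-a/b|\le2/b^2$ for some integer $a$ coprime to $b$. For such $b$, every 1-periodic $F$ satisfies the Denjoy–Koksma inequality
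$$\Big|\sum_{i=0}^{b-1}F(\theta+iq)-b\int_0^1F\Big|\le4V(F). \tag{8}$$
Indeed, the points $\theta+ia/b$ form a grid of mesh $1/b$, and $\theta+iq$ lies within $2/b$ of $\theta+ia/b$. The $i$th term thus differs from the mean of $F$ on the cell starting at $\theta+ia/b$ by at most the variation on four cells.

**Lemma 4.** *Let $m$ be 1-periodic with mean zero, $|m|\le1/2$ and $V(m)\le2$. Let $b,b'$ be admissible for $q$. Let $k\ge1$, and suppose that $\delta:=\|kq\|$ satisfies $0<b\delta\le1/2$. For $0<\omega<1$ and $\zeta=(1-\omega)e(-kq)$,*
$$\omega\Big|\sum_{n\ge0}m(nq)\zeta^n\Big|\ge\frac2\pi|\hat m(k)|-C\Big(\frac{1+k/b}{b'}+\frac{\omega b'}b+\omega b\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Set $G(\theta):=b^{-1}\sum_{i=0}^{b-1}m(\theta-iq)$ and $F(\theta):=G(\theta)e(-k\theta)$. By (8), $|F|=|G|\le8/b$. Hence $V(F)\le2+16\pi k/b$. Moreover,
$$\Big|\int_0^1F\Big|=|\hat m(k)|\,\frac{\sin\pi b\delta}{b\sin\pi\delta}\ge\frac2\pi|\hat m(k)|.$$
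Applying (8) to blocks of length $b'$ gives
$$\Big|\sum_{n<N}\Big(F(nq)-\int_0^1F\Big)\Big|\le\frac{4NV(F)}{b'}+\frac{16b'}b .$$
By Abel summation,
$$\Big|\omega\sum_{n\ge0}F(nq)(1-\omega)^n-\int_0^1F\Big|\le\frac{4V(F)}{b'}+\frac{16\omega b'}b .$$
The series on the left equals $\sum_nG(nq)\zeta^n$. Shifting the index in each of the $b$ terms of $G$ bounds its modulus by $|\sum_nm(nq)\zeta^n|+b$. ∎

**Lower bound.** Let $P<1$. Let $a/d$ run through a sequence of convergents of $\alpha$ with $d\to\infty$. Put $\Delta:=\|d\alpha\|<1/d$ and $t:=\lceil\Delta^{-2}\rceil$. Assume that either (I) $d\Delta\to0$, or (II) $\alpha$ is badly approximable. We claim that
$$\liminf\ \mathcal E_t\,d/\Delta>0. \tag{9}$$
Suppose not. Along a subsequence, there are then schemes in $\mathcal S$, depending on $d$, with $\sup_{s\ge t}|\varepsilon_s|=o(\Delta/d)$. All constants below are uniform along this subsequence.

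*Step 1: Reduction to the reference level.* For large $d$, the errors from time $t$ onward are below $\eta$, so these instances are unsaturated. Levels are then bounded, and by (1) the time average of the load tends to $Pq$. Therefore
$$|q-\alpha|=o(\Delta/d),\qquad |dq-a|=(1+o(1))\Delta. \tag{10}$$
In particular, $1-q$ is bounded away from zero. Apply Lemma 2 with $t_0=t$. There is an integer constant $C_1$ such that $\mathbb P_W(D_s\ne0)\le Ce^{-ct}$ for all $s\ge t_1:=C_1t$. Since $\Delta/d\ge1/t$, we obtain
$$\sup\nolimits_{s\ge t_1}|\varepsilon_s^*|=o(\Delta/d). \tag{11}$$

*Step 2: A mode that has not decayed.* Under $\mathbb P_W$, the variable $Z:=X_0-Y_0$ has an atom $z_0$ of mass at least $\rho\beta^T$. Let $J:=\lceil2/(\rho\beta^T)\rceil$. The Fejér kernel is nonnegative and equals $J$ at zero, so
$$\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)\mathbb E_W\big[e(jd(Z-z_0))\big]\ge J\rho\beta^T\ge2 .$$
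Hence some $k=jd$ with $1\le j<J$ satisfies
$$|\mathbb E_W[e(kZ)]|\ge1/J. \tag{12}$$
By (10), $\delta:=\|kq\|\asymp\Delta$. Define
$$m(\theta):=\mathbb E_W[\psi(\theta+Z+\nu_{t_1}q)],\qquad m_n:=m(nq)=\mathbb E[\mu_{n+\nu_{t_1}}].$$
This function has mean zero, $|m|\le1/2$ and $V(m)\le2$. The variables $Z$ and $\nu_{t_1}$ are independent, and $t_1\delta^2=O(1)$. Consequently,
$$|\hat m(k)|=\frac{|\mathbb E_W[e(kZ)]|\ |\lambda(kq)|^{t_1}}{2\pi k}\ge\frac cd .$$

*Step 3: Choice of scales.* Set $\omega:=21\delta^2$. We find $b,b'$, admissible for $q$, such that
$$b\to\infty,\qquad b\delta\to0,\qquad \frac{1+k/b}{b'}+\frac{\omega b'}b+\omega b=o(1/d). \tag{13}$$

In case (I), take $b=d$, which is admissible by (10). Let $Q:=\lceil2/\Delta\rceil$. Dirichlet's theorem gives a reduced fraction $a'/b'$ with $b'\le Q$ and $|b'q-a'|\le1/Q$, so $b'$ is admissible. By (10), $a'/b'\ne a/d$. Thus $1\le|a'd-ab'|\le d\Delta/2+2b'\Delta$, and so $b'\asymp1/\Delta$. The three terms in (13) have orders $\Delta$, $\Delta/d$ and $d\Delta^2$, all of which are $o(1/d)$.

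In case (II), $\Delta\asymp1/d$, and consecutive convergent denominators of $\alpha$ have bounded ratios. By (10), we can choose $\Lambda\to\infty$ so slowly that $\Lambda^3=o(d)$ and $\Lambda^4d^2|q-\alpha|\le1$. Let $b$ and $b'$ be the largest convergent denominators of $\alpha$ not exceeding $d/\Lambda$ and $d\Lambda^2$, respectively. Both are admissible for $q$, and $b\delta\asymp1/\Lambda$. The three terms have orders $1/(d\Lambda)$, $\Lambda^3/d^2$ and $1/(d\Lambda)$, so (13) holds again.

With $\zeta:=(1-\omega)e(-kq)$, Lemma 4 now yields
$$\omega\Big|\sum\nolimits_{n\ge0}m_n\zeta^n\Big|\ge c/d. \tag{14}$$

*Step 4: Contradiction.* Define $z$ by $1/z=1-P+P/\zeta$. Since $21>2\pi^2+1$, for small $\delta$ we have
$$\operatorname{Re}(1/z)\ge1-P+P(1+21\delta^2)(1-2\pi^2\delta^2)\ge1+P\delta^2 .$$
Therefore $\sum_{s\ge0}|z|^{s+1}\le1/(P\delta^2)$.

By (7), $\varepsilon^*_{t_1+s}=P\sum_n\pi_s(n)(m_n-m_{n+1})$. The binomial series gives $P\sum_s\pi_s(n)z^{s+1}=\zeta^{n+1}$. All sums converge absolutely, so
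$$\sum_{s\ge0}\varepsilon^*_{t_1+s}z^{s+1}=m_0-(1-\zeta)\sum_{n\ge0}m_n\zeta^n .$$
Using (11) and $|1-\zeta|\ge\delta$, we get
$$\omega\Big|\sum\nolimits_{n\ge0}m_n\zeta^n\Big|\le21\delta|m_0|+o(1/d). \tag{15}$$

It remains to bound $m_0$. By (5), $|m_n-m_{n+1}|\le Ct_1^{-1/2}\le C\delta$. By (8), $|\sum_{n<b}m_n|\le8$. Together these give $|m_0|\le8/b+Cb\delta\to0$. Since $\delta=O(1/d)$, the right side of (15) is $o(1/d)$. This contradicts (14) and proves (9).

**Proof of (i) and (ii).** Suppose that $\inf_kk^\gamma\|k\alpha\|=0$. By the best-approximation property, there are convergents with $d^\gamma\Delta\to0$. Case (I) applies, and (9) gives
$$t^{\frac12+\frac1{2\gamma}}\,\mathcal E_t\ge c\,(d^\gamma\Delta)^{-1/\gamma}\to\infty .$$
This completes (i).

Every irrational $\alpha$ admits a sequence in case (I) or (II), and along it $t\mathcal E_t\ge c/(d\Delta)\ge c$. In case (II), all convergents may be used, and the corresponding times have bounded consecutive ratios. Since $\mathcal E_t$ is nonincreasing, the bound extends to all $t\geq1$. Together with (i), this proves (ii).

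**Proof of (iii).** Let $P=1$, and suppose that $\varepsilon_t\to0$. As in Step 1, $q=\alpha$ and $\varepsilon_t^*\to0$. With $m(\theta):=\mathbb E_W[\psi(\theta+Z)]$, equation (7) reads $\varepsilon_t^*=m(t\alpha)-m((t+1)\alpha)$. The argument for (12), with $d=1$, gives $k\ge1$ with $\hat m(k)\ne0$. By Weyl's equidistribution theorem,
$$\frac1N\sum_{t<N}\varepsilon_t^*e(-kt\alpha)\to\hat m(k)\big(1-e(k\alpha)\big)\ne0,$$
which is a contradiction. ∎

### D. Proof of Theorem 3

*Step 1: Dependence on the share.* Let $\sigma$ be the number of steps between the end of the last reset and step $0$. It has a geometric tail and does not depend on $q$.

By induction on the median recursion, $q\mapsto Y_0(q)$ is continuous and agrees at each point with one of the affine functions
$$iq-j\qquad\text{or}\qquad \tau(1-q)-u_{-i-1}+iq-j,\qquad 0\le j\le i\le\sigma .$$
It therefore has $O((\sigma+1)^4)$ affine pieces, with slopes at most $\sigma+T$ in modulus. Also, $Y_0(0)=Y_0(1)=0$.

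Set $h(q):=K_0g(q)-Y_0(q)$. Then $\sup|h'|+V(h')=O((\sigma+1)^5)$, so this quantity has finite moments of all orders. With $\phi_n(q):=nq+h(q)$,
$$\mu_n=\mu_\infty+\mathbb E\int_0^1f\,\psi(\phi_n)\,dq,$$
where the constant $\mu_\infty$ collects the players with $q\in\{0,1\}$.

*Step 2: Phase mixing.* Let $\Psi(\theta):=B_2(\{\theta\})/2$, the mean-zero primitive of $\psi$. Let $\chi$ be $\psi$ or $\Psi$, and let $v$ have bounded variation. Write $n=\phi_n'-h'$ and integrate the first resulting term by parts. Since $\chi$ has a bounded primitive, we obtain
$$n\Big|\int_0^1v\,\chi(\phi_n)\,dq\Big|\le C\big(\sup|v|+V(v)\big)\big(1+\sup|h'|\big). \tag{16}$$

In case (i), this gives $\mu_n-\mu_\infty=O(1/n)$, and hence $\varepsilon_t^*=O(1/t)$ for $P=1$. For $P<1$, the indices $n<Pt/2$ contribute an exponentially small amount to (7). Applying (5) to $\mu_n-\mu_\infty$ on the remaining indices gives $\varepsilon_t^*=O(t^{-3/2})$.

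In case (ii), we keep the boundary terms:
$$n\int_0^1f\psi(\phi_n)=f(1)\Psi(h(1))-f(0)\Psi(h(0))-\int_0^1f'\,\Psi(\phi_n)-\int_0^1fh'\,\psi(\phi_n).$$
These terms do not depend on $n$, because $\Psi$ is periodic. Applying (16) to both integrals gives
$$\mu_n=\mu_\infty+\frac{\Gamma^*}n+O(n^{-2}),\qquad \Gamma^*:=\mathbb E\big[f(1)\Psi(K_0g(1))-f(0)\Psi(K_0g(0))\big]. \tag{17}$$
Thus $\mu_n-\mu_{n+1}=O(n^{-2})$, and (7) yields $\varepsilon_t^*=O(t^{-2})$.

*Step 3: The actual load.* By Lemma 3, saturation stops at some time $t_0$. We show that $\mathbb P_W(a_t\ne a_t^*)=O(t^{-2})$, which proves (i) and (ii).

After $t_0$, players with $q=1$ choose resource 1 in both processes. By Lemma 2, there is a constant $C_2$ such that players with $1-q\ge C_2/t$ contribute an exponentially small amount.

Consider finally $0<1-q<C_2/t$. If the decisions differ, one of the two levels violates (2) and is therefore below $(\tau+1)(1-q)$. Both levels are nonnegative and congruent to $K_0g(q)+\nu_tq$ modulo one. Hence
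$$\{K_0g(q)+\nu_tq\}<(T+1)C_2/t. \tag{18}$$
Condition on $K_0$ and $\nu_t$, discarding the exponentially unlikely event $\nu_t<Pt/2$. For large $t$, the expression in braces increases in $q$ with slope of order $t$. It therefore makes $O(1)$ turns over the window under consideration, and (18) holds on a set of $q$ of length $O(t^{-2})$. Since $f$ is bounded, the claim follows.

*Step 4: The constant.* By (7) and (17),
$$t\sum\nolimits_{s\ge t}\varepsilon_s^*=t\big(\mathbb E[\mu_{\nu_t}]-\mu_\infty\big)\to\Gamma^*/P.$$
For $t\ge t_0$, telescoping and Lemma 2 give
$$\sum\nolimits_{s\ge t}(\varepsilon_s-\varepsilon_s^*)=\mathbb E_W[D_t\mathbf 1_{\{q<1\}}]. \tag{19}$$

Suppose first that nobody is ever refused. Up to an exponentially small term, only the window $1-q<C_2/t$ contributes to (19). Put $x:=K_0g(1)$ and $1-q=v/(Pt)$, with $v>0$ fixed and $x-v\notin\mathbb Z$. Then $X_0-\nu_t(1-q)\to x-v$ almost surely, and so $X_t^*\to\{x-v\}$.

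If $v<x$, then for large $t$ the player has used resource 1 at every participation, and $X_t\to x-v$. If $v>x$, Lemma 1 and (6), with $y_0=X_0$, give $X_t\to\{x-v\}$. In both cases $D_t\to\lfloor(x-v)^+\rfloor$. By dominated convergence,
$$Pt\,\mathbb E_W[D_t\mathbf 1_{\{q<1\}}]\to f(1)\,\mathbb E\int_0^x\lfloor u\rfloor\,du .$$
Since $\Psi(x)+\int_0^x\lfloor u\rfloor\,du=B_2(x)/2$, we conclude that $t\sum_{s\ge t}\varepsilon_s\to\Gamma$.

In general, compare the actual level with a copy that starts from $X_0$ and is never refused. Their difference is an integer that changes by at most one per step and cannot decrease from zero. The actual level is therefore at least as large as the copy. Refusals can thus only increase (19), which proves (iii). ∎

### E. Proof of Theorem 4

Here $X_0$ is uniform on $[0,1)$ and independent of $(W,Y_0)$. Hence $\mu_n=0$, and by (7) the reference load equals $w^\star$ at all times.

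Since $X_0^*\ge0$ is congruent to $X_0$, we have $D_0\le0$. Suppose that $D_t\le0$ for all players. Then every applicant has $a_t^*=1$, so the instance is unsaturated and $w_t\le w^\star$. Equal levels make equal decisions, so $D_{t+1}\le0$. By induction, these statements hold for all $t$.

Finally, apply Lemma 1 with $y_0=0\in I_q$. After the first reset, $D_t=0$. Each of $\lfloor t/T\rfloor$ disjoint blocks of $T$ instances is a reset with probability $(P\beta)^T$, independently of the others. This gives the bound. ∎
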